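# The spectrum determines the minimax risk of density estimation for a stochastic process with values in a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the marginal density $f$ of a stationary $\alpha$-mixing process on a compact Riemannian manifold, when $\sqrt f$ lies in a Sobolev ball of order $s$ and radius $L$. On every manifold and for every sample size $n$, the minimax Hellinger risk is shown to be of order
$$\max_{k\ge1}\ \min\big\{1,\ \sqrt{k/n},\ L\lambda_k^{-s/2}\big\},$$
where the $\lambda_k$ are the Laplace eigenvalues. The constants do not depend on the manifold, not even on its dimension. The result holds under a bound on the pair densities when $\alpha(j)=O(j^{-\nu})$ with $\nu>2$, and the exponent $2$ cannot be lowered. It follows that a sample of size polynomial in the dimension suffices when the Ricci curvature is at least one, whereas Pelletier's kernel estimator needs an exponential sample.

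**Key words:** Density estimation, Riemannian manifolds, Mixing condition, Minimax risk, Laplace spectrum, Curse of dimensionality.

## 1 Introduction

Density estimation on a fixed compact manifold of dimension $d$ is well understood as $n\to\infty$. Spectral estimators (Hendriks (1990)), kernel estimators (Pelletier (2005)) and wavelet estimators (Cleanthous et al. (2020)) reach the Euclidean rates. Klopp and Noskov (2026) obtain upper and lower bounds that account for eigenvalue multiplicities, under growth and nondegeneracy conditions on the spectrum. In these results the constants depend on the manifold.

Abdillahi Isman, Nefzi, Mbaye, Khardani and Yao extend the analysis of Pelletier's estimator to $\alpha$-mixing processes. In their Section 4.1 they raise a difficulty that asymptotic rates conceal. The bandwidth must stay below a radius $h^*$, and preferably below $h^*/2$, where $h^*$ is set by the injectivity radius and the curvature. A small sample therefore cannot be compensated by more smoothing, and they observe that the curse of dimensionality becomes more acute. This leads to the question treated here: how many observations does a given manifold really require?

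We show that the Laplace spectrum answers this question, up to constants that involve no geometry (Theorem 3.1). The formula is the one known for ellipsoids in the Gaussian sequence model (see Pinsker (1980)). Two obstacles stand in the way of proving it for densities.

The first concerns the lower bound. A perturbed density must stay nonnegative, which is usually ensured by sup-norm conditions on the basis, as in Singh et al. (2018). Eigenfunctions satisfy no such condition uniformly over manifolds. We use instead the positive part of a Gaussian combination of eigenfunctions, smoothed by the heat semigroup.

The second concerns the upper bound. For independent data it follows from Birgé (2006), whose estimators combine exponentially many tests. Polynomial $\alpha$-mixing provides neither exponential error probabilities nor a dimension-free coupling with independent data. Lecestre (2023) extends Hellinger bounds to dependent data by subsampling, at the cost of a factor equal to the spacing, and under Kullback–Leibler control of the dependence. We construct a different estimator, which loses only a constant factor (Theorem 3.2).

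Our estimator starts from the estimating equation of the root-density method of Good and Gaskins (1971). It adds a covariance term borrowed from robust mean estimation for independent data (Charikar et al. (2017), Diakonikolas et al. (2020)). The main probabilistic step is a trimmed covariance bound for $\alpha$-mixing vectors with no logarithmic loss (Lemma 6.3). Its proof uses the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), with the potential of Allen-Zhu et al. (2015).

Section 2 gives the assumptions and the estimator. Section 3 states the main results. Section 4 applies them to the bandwidth constraint and to high dimension. Section 5 concludes, and the proofs are in Section 6.

## 2 General setting and notations

Let $(\mathcal M,g)$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge1$. Let $\mu$ be its volume measure, normalized to have mass one. Densities are taken with respect to $\mu$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and for the Euclidean norm, and $\|\cdot\|_1$ for the $L^1(\mu)$ norm. The Hellinger distance is $H(f,f')=\|\sqrt f-\sqrt{f'}\|$. It satisfies $\|f-f'\|_1\le2H(f,f')$.

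The eigenvalues of $-\Delta$, repeated according to multiplicity, are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\phi_j$. For $s,L>0$ put
$$|u|_s^2=\sum_{j\ge1}\lambda_j^s\langle u,\phi_j\rangle^2,\qquad \mathcal F(s,L)=\{f\text{ a density}:\ |\sqrt f|_s\le L\}.$$

We observe $X_1,\dots,X_n$ from a strictly stationary process $(X_t,t\in\mathbb Z)$ with marginal density $f$. Its mixing coefficients are
$$\alpha(j)=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\sigma(X_t,t\le0),\ E'\in\sigma(X_t,t\ge j)\}.$$

### Assumptions

**H1:** $f\in\mathcal F(s,L)$.

**H2:** $\alpha(j)\le Aj^{-\nu}$ for all $j\ge1$, where $\nu>2$.

**H3:** For all $j\ge1$, the pair $(X_0,X_j)$ has a density satisfying $f_{0,j}(x,y)\le Mf(x)f(y)$, where $M\ge1$.

Throughout, $C$ denotes a constant that depends only on $(A,\nu,M)$ and may change from line to line.

### Comments on these assumptions

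1. For $s=1$, **H1** says that the Fisher information $\int|\nabla f|^2/f\,d\mu$ is at most $4L^2$. Every positive $C^2$ density belongs to some $\mathcal F(2,L)$. We do not require $f$ to be bounded above or below.
2. **H2** is the mixing assumption of Abdillahi Isman et al. **H3** is the relative form of their condition $\sup|f_{0,j}-f\otimes f|<\infty$. The two forms are equivalent when $f$ is bounded away from $0$ and $\infty$.
3. Independent observations satisfy **H2** and **H3**.

### The estimator

Let $V\subset L^2(\mu)$ have dimension $k\le n$ and orthonormal basis $\Phi=(\Phi_1,\dots,\Phi_k)^T$. We identify $v\in V$ with its coefficient vector, so that $v(x)=v^T\Phi(x)$. Fix $\delta\ge\sqrt{k/n}$. For $v\in V$ and weights $b\in[0,\infty)^n$, set
$$T(v,b)=\frac1\delta\Big\|v-\frac1n\sum_{i=1}^nb_i\Phi(X_i)\Big\|+\frac1{n\delta^2}\sum_{i=1}^n\big(b_iv(X_i)-1\big)^2+\Big\|\frac1n\sum_{i=1}^nb_i^2\Phi(X_i)\Phi(X_i)^T\Big\|_{op}.$$
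Let $(\hat v,\hat b)$ be the first point, in a fixed enumeration of the rational points, at which $T\le\inf T+1$. Define
$$\widehat f_n=\hat v_+^2/\|\hat v_+\|^2,\tag{2.1}$$
with $\widehat f_n=1$ if $\hat v_+=0$.

The first two terms of $T$ ask that $\hat v$ be a kernel estimator of $\sqrt f$, with kernel $\Phi(x)^T\Phi(y)$ and weights close to $1/\hat v(X_i)$. The third prevents a small group of observations from having a large influence. No bandwidth constraint and no knowledge of $(A,\nu,M)$ is involved.

## 3 Non-asymptotic results

### 3.1 The minimax risk

Let
$$\mathcal R_n=\inf_{\widetilde f}\ \sup\ \mathbb E\,H(\widetilde f,f),\qquad r_n=\max_{k\ge1}\ \min\big\{1,\sqrt{k/n},L\lambda_k^{-s/2}\big\}.$$
The infimum is over density estimators based on $X_1,\dots,X_n$. The supremum is over stationary processes satisfying **H1** to **H3**.

**Theorem 3.1** *For every $\mathcal M$, all $s,L>0$ and all $n\ge1$,*
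$$c_s\,r_n\le\mathcal R_n\le C\,r_n,$$
*where $c_s>0$ depends only on $s$, and $C$ depends only on $(A,\nu,M)$.*

In particular, isospectral manifolds have comparable risks at all sample sizes. On a fixed manifold, Weyl's law gives $r_n\asymp n^{-s/(2s+d)}$ as $n\to\infty$, which is the classical rate.

Theorem 3.1 follows from the next two results. The first uses no geometry and holds on any probability space.

**Theorem 3.2** *Under **H2** and **H3**, if $\inf_{v\in V}\|\sqrt f-v\|\le\delta$, the estimator (2.1) satisfies*
$$\mathbb E\,H(\widehat f_n,f)\le C\delta.$$

**Theorem 3.3** *For independent observations, every density estimator $\widetilde f$ satisfies*
$$\sup_{f\in\mathcal F(s,L)}\mathbb E\,H(\widetilde f,f)\ge c_sr_n.\tag{3.1}$$
*If the isometry group of $\mathcal M$ is transitive, then also*
$$\sup_{f\in\mathcal F(s,L),\ 1/2\le f\le2}\mathbb E\|\widetilde f-f\|_1\ge c_sr_n.\tag{3.2}$$

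Thus on spheres, flat tori, compact Lie groups and Grassmannians, $r_n$ is also the minimax rate in total variation, even for densities bounded above and below.

### 3.2 The mixing exponent

**Proposition 3.4** *Fix $\mathcal M$ and $s$. In **H2** take $0<\nu<2$ and $A=1$, and in **H3** take $M=6$. There are $L,c>0$ such that*
$$\mathcal R_n\ge c\,n^{-3\nu/(4+4\nu)}\quad\text{for all }n.$$

Since $3\nu/(4+4\nu)<1/2$, it follows that $\mathcal R_n/r_n\to\infty$ when $s$ is large enough. Hence Theorem 3.1 fails on every manifold for every $\nu<2$.

## 4 The bandwidth constraint and the curse of dimensionality

### 4.1 Preliminaries

Let $\mathcal N(\Lambda)=\#\{k\ge1:\lambda_k<\Lambda\}$. For $0<\tau<1$, the inequality $r_n\le\tau$ is equivalent to $\mathcal N((L/\tau)^{2/s})\le n\tau^2$. Let $n(\varepsilon)$ be the least $n$ with $\mathcal R_n\le\varepsilon$. For $\varepsilon<c_s$, Theorem 3.1 gives
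$$\frac{c_s^2}{\varepsilon^2}\,\mathcal N\big((c_sL/\varepsilon)^{2/s}\big)\le n(\varepsilon)\le1+\frac{C^2}{\varepsilon^2}\,\mathcal N\big((CL/\varepsilon)^{2/s}\big).\tag{4.1}$$
Every eigenvalue estimate therefore yields an estimate of the required sample size.

### 4.2 Beyond the injectivity radius

Let $h_k$ be the least radius for which $k$ closed geodesic balls cover $\mathcal M$.

**Corollary 4.1** *If $\mathrm{Ric}\ge0$, then*
$$\mathcal R_n\asymp\max_{k\ge1}\ \min\{1,\sqrt{k/n},Lh_k^s\},$$
*with constants depending only on $(d,s,A,\nu,M)$.*

The injectivity radius plays no role. For example, on the thin torus $(\mathbb R/\mathbb Z)\times(\mathbb R/\tau\mathbb Z)^{d-1}$ with $\tau\le1$, we have $h_k\asymp1/k$ for $k\le1/\tau$. With $L=1$, the risk has the one-dimensional order $n^{-s/(2s+1)}$ as long as $n\le\tau^{-(2s+1)}$. Throughout this range the optimal resolution $n^{-1/(2s+1)}$ exceeds the injectivity radius $\tau/2$.

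### 4.3 High dimension

For $d\ge2$, let $\mathbb S_d$ be the $d$-sphere of radius $\sqrt{d-1}$, on which $\mathrm{Ric}=g$.

**Corollary 4.2** *If $d\ge2$, $\mathrm{Ric}\ge g$ and $\varepsilon<c_s$, then*
$$n(\varepsilon)\le C\varepsilon^{-2}(d+2)^{(CL/\varepsilon)^{2/s}}.$$
*On $\mathbb S_d$, $\ \liminf_{d\to\infty}\log n(\varepsilon)/\log d\ge(c_sL/\varepsilon)^{2/s}-1$.*

So the sample size is polynomial in $d$, and the order of the degree cannot be improved. Kernel estimators behave very differently. Recall that $h^*=\min\{\mathrm{inj}(\mathcal M),\pi/(2\sqrt\kappa)\}$, where $\kappa$ is the positive part of the supremum of the sectional curvatures.

**Proposition 4.3**

*(a) On every $\mathcal M$, let $\widetilde f$ be Pelletier's estimator with any bandwidth $h<h^*/2$, possibly data-driven. If $f=1$, then*
$$\|\widetilde f-f\|_1\ge1-n2^{-(d+1)/2}.$$

*(b) Given $s,L$, there is $c>0$ with the following property. For $d\ge1/c$, there is $f\in\mathcal F(s,L)$ on $\mathbb S_d$ such that, for independent data and $n\le ce^{cd}$,*
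$$\mathbb E\,H\Big(\frac1n\sum_{i=1}^nK(X_i,\cdot),f\Big)\ge c$$
*for every nonrandom kernel $K\ge0$ that depends only on distance and has integral one.*

Part (a) quantifies the concern of Abdillahi Isman et al. Part (b) shows that removing the bandwidth constraint does not cure it. By Corollary 4.2, the exponential cost on $\mathbb S_d$ is due to the estimator.

## 5 Conclusion

The sample size needed to estimate a smooth density on a compact manifold is governed by the eigenvalue counting function. Under **H3**, strong mixing with exponent above $2$ changes the risk by at most a constant factor, uniformly over manifolds.

Three questions remain open. We do not treat the boundary case $\nu=2$. The dimension of $V$ is chosen using $(s,L)$, so the estimator is not adaptive. Finally, $T$ is not convex, and we give no efficient algorithm for minimizing it.

## References

Abdillahi Isman, M., Nefzi, W., Mbaye, P., Khardani, S. and Yao, A.-F. Kernel density estimation for a stochastic process with values in a Riemannian manifold.

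Allen-Zhu, Z., Liao, Z. and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*.

Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41.

Bérard, P. and Gallot, S. (1983). Inégalités isopérimétriques pour l'équation de la chaleur et application à l'estimation de quelques invariants. *Séminaire Goulaouic–Meyer–Schwartz*.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42.

Bradley, R. and Bryc, W. (1985). Multilinear forms and measures of dependence between random variables. *J. Multivariate Anal.*, 16.

Buser, P. (1982). A note on the isoperimetric constant. *Ann. Sci. École Norm. Sup.*, 15.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *STOC*.

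Chavel, I. (2006). *Riemannian Geometry: A Modern Introduction*, 2nd ed. Cambridge University Press.

Cheng, S.-Y. (1975). Eigenvalue comparison theorems and its geometric applications. *Math. Z.*, 143.

Cleanthous, G., Georgiadis, A., Kerkyacharian, G., Petrushev, P. and Picard, D. (2020). Kernel and wavelet density estimators on manifolds and more general metric spaces. *Bernoulli*, 26.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, 10.

Diakonikolas, I., Kane, D. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618.

Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika*, 58.

Hendriks, H. (1990). Nonparametric estimation of a probability density on a Riemannian manifold using Fourier expansions. *Ann. Statist.*, 18.

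Klopp, O. and Noskov, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

Lecestre, A. (2023). Robust estimation for ergodic Markovian processes. arXiv:2307.03666.

Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. *Statist. Probab. Lett.*, 73.

Pinsker, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission*, 16.

Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M. and Póczos, B. (2018). Nonparametric density estimation under adversarial losses. arXiv:1805.08836.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 41.

## 6 Proofs

We begin with three lemmas. Assume **H2** and **H3**. Let $k\le n$, and let $y_i=y(X_i)\in\mathbb R^k$ satisfy
$$\|y_i\|\le1,\qquad\Sigma:=\mathbb E\,y_iy_i^T\preceq I/n.\tag{6.1}$$

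**Lemma 6.1** *We have*
$$\mathbb E\Big\|\sum_{i=1}^n(y_i-\mathbb Ey_i)\Big\|^2\le Ck.\tag{6.2}$$
*Let $i<j$ and $m\ge1$. If $Z\succeq0$ is measurable with respect to $\sigma(X_t,t\le i-m)$ and $\|Z\|_{HS}\le\zeta$, then*
$$\mathbb E\,y_i^TZy_i\le n^{-1}\mathbb E\operatorname{tr}Z+10\zeta\alpha(m),\tag{6.3}$$
$$\mathbb E(y_i^TZy_j)^2\le\zeta^2\big(Mn^{-2}+10\alpha(m)\big).\tag{6.4}$$

*Proof.* For (6.2) we interpolate, as in Bradley and Bryc (1985). Consider the operator with kernel $f_{0,j}/(f\otimes f)-1$ on the complex spaces $L^p(f\mu)$. Its norm from $L^1$ to $L^\infty$ is at most $M$. Its norm from $L^\infty$ to $L^1$ is at most $16\alpha(j)$, by the covariance inequality for bounded variables. By Riesz–Thorin, its norm on $L^2$ is at most $4\sqrt{M\alpha(j)}$, which is summable in $j$. Applying this to each coordinate bounds the left side of (6.2) by $Cn\operatorname{tr}\Sigma\le Ck$.

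For the other bounds we use the following inequality (Dehling and Philipp (1982); it also follows from Grothendieck's inequality). If $U,W$ take values in a Hilbert space and the $\sigma$-fields they generate have mixing coefficient $\alpha$, then
$$|\mathbb E\langle U,W\rangle-\langle\mathbb EU,\mathbb EW\rangle|\le10\alpha\|U\|_\infty\|W\|_\infty.$$
Taking $U=Z$ and $W=y_iy_i^T$ gives (6.3).

For (6.4), take $U=Z\otimes Z$ and $W=(y_iy_j^T)\otimes(y_iy_j^T)$. Then $\langle\mathbb EU,\mathbb EW\rangle=\mathbb E(y_i^TZ'y_j)^2$, where $Z'$ is a copy of $Z$ independent of the process. By **H3**, this is at most $M\,\mathbb E\operatorname{tr}(Z'\Sigma Z'\Sigma)\le M\zeta^2/n^2$. ∎

For an integer $p\ge1$ and a symmetric $k\times k$ matrix $\Gamma$, define
$$F(\Gamma)=\min_{\tau>\lambda_{\max}(\Gamma)}\Big\{\tau+\frac1{pk}\operatorname{tr}(\tau I-\Gamma)^{-p}\Big\}.$$
Let $R(\Gamma)=(\tau I-\Gamma)^{-1}$ at the minimizing $\tau$. Then $F(\Gamma)\ge\lambda_{\max}(\Gamma)$ and $F(0)\le2$. Differentiation in $\tau$ gives
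$$\operatorname{tr}R(\Gamma)^{p+1}=k.\tag{6.5}$$

**Lemma 6.2** *Let $R=R(\Gamma)$ and $B\succeq0$. If $G:=R^{1/2}BR^{1/2}\preceq I/2$, then*
$$F(\Gamma+B)\le F(\Gamma)+\frac{2^{p+1}}{k}\operatorname{tr}(R^{p+1}B).$$

*Proof.* Keep the same $\tau$. We have $(\tau I-\Gamma-B)^{-1}=R^{1/2}(I-G)^{-1}R^{1/2}\succ0$. By the Lieb–Thirring trace inequality, the trace of the $p$-th power of this matrix is at most $\operatorname{tr}(R^p(I-G)^{-p})$. Now use $(1-x)^{-p}\le1+2^{p+1}x$ on $[0,1/2]$. ∎

**Lemma 6.3** *There is a random set $D\subset\{1,\dots,n\}$ such that*
$$\mathbb E|D|\le Ck,\qquad\mathbb E\Big\|\sum_{i\notin D}y_iy_i^T\Big\|_{op}\le C,\qquad\mathbb E\Big\|\sum_{i\in D}y_i\Big\|\le C\sqrt k.$$

*Proof.* For $n=1$ take $D=\emptyset$. Assume $n\ge2$. Fix an integer $p\ge4$, depending only on $\nu$, with $\nu(1-2/p)\ge2$. Put
$$q=\lceil n^{1/2}\rceil,\qquad Q=q\lceil n^{1/2-2/p}\rceil.$$
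Since $\nu/2\ge1+2/p$, we have
$$q^2\le4n,\qquad Q\le4n^{1-2/p},\qquad\alpha(q)\le An^{-1-2/p},\qquad\alpha(Q)\le An^{-2}.\tag{6.6}$$

Cut $\{1,\dots,n\}$ into long blocks of length $Q$, and cut these into short blocks of length $q$. The last blocks may be shorter. Split the indices into four classes according to the parities of their long and short blocks. By the triangle inequality it suffices to treat one class, and all sums below are restricted to it.

Write this class as $I_1\cup I_2\cup\cdots$ in time order, where $I_t$ is its part in one long block. Distinct sets $I_t$ are at distance at least $Q$. Distinct short blocks of the class are at distance at least $q$.

*Step 1: construction.* Start with $\Gamma_0=0$. Suppose $\Gamma_{t-1}$ has been built from the observations in $I_1,\dots,I_{t-1}$. Put $R_t=R(\Gamma_{t-1})$ and $N_t=I+R_t$. By (6.5) and Hölder's inequality,
$$\operatorname{tr}N_t\le2k,\qquad\|N_t\|_{HS}^2\le4k,\qquad\|N_t\|_{op}\le2n^{1/p}.\tag{6.7}$$
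An index $i$ in a short block $J\subset I_t$ is placed in $D$ if
$$y_i^TN_ty_i>1\qquad\text{or}\qquad\sum_{j,j'\in J,\ j\ne j'}(y_j^TN_ty_{j'})^2>1.$$
Set
$$B_t=\sum_{i\in I_t\setminus D}y_iy_i^T,\qquad\theta=\frac{\log n}{2p},\qquad\Psi(S)=\log\big(1+n^{-2}\operatorname{tr}e^{\theta S}\big),$$
and complete the induction with
$$\psi_t=\Psi(N_t^{1/2}B_tN_t^{1/2}),\qquad\Gamma_t=\Gamma_{t-1}+\frac{B_t}{8p(1+\psi_t)}.$$

By Markov's inequality, (6.3), (6.4), (6.6) and (6.7),
$$\mathbb P(i\in D)\le\frac{2k}n+20\sqrt k\,\alpha(Q)+4kq^2\Big(\frac M{n^2}+10\alpha(Q)\Big)\le\frac{Ck}n.$$
This proves the first assertion.

*Step 2: $\mathbb E\sum_t\psi_t\le C$.* Fix $t$, and let $J_1,J_2,\dots$ be the short blocks of $I_t$. Put
$$G_l=\sum_{i\in J_l\setminus D}N_t^{1/2}y_iy_i^TN_t^{1/2},\qquad S_l=G_1+\dots+G_l,\qquad S_0=0.$$
The Gram matrix of the vectors $N_t^{1/2}y_i$, $i\in J_l\setminus D$, has diagonal entries at most $1$. Its off-diagonal part has Hilbert–Schmidt norm at most $1$. Thus $\|G_l\|_{op}\le2$. Since $e^{2\theta}=n^{1/p}$, convexity gives $e^{\theta G_l}\preceq I+\frac12n^{1/p}G_l$.

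Define
$$\rho_l=\frac{n^{-2}e^{\theta S_l}}{1+n^{-2}\operatorname{tr}e^{\theta S_l}},\qquad\text{so that}\qquad\operatorname{tr}\rho_l=1-e^{-\Psi(S_l)}\le\min\{1,\Psi(S_l)\}.$$
The Golden–Thompson inequality and $\log(1+x)\le x$ give
$$\Psi(S_l)\le\Psi(S_{l-1})+\tfrac12n^{1/p}\sum_{i\in J_l}y_i^TZ_ly_i,\qquad Z_l=N_t^{1/2}\rho_{l-1}N_t^{1/2}.$$
The matrix $Z_l$ depends only on observations at least $q$ steps before $J_l$. Moreover $\|Z_l\|_{HS}\le\operatorname{tr}Z_l\le2n^{1/p}\operatorname{tr}\rho_{l-1}$. Hence (6.3) and (6.6) yield
$$\mathbb E\Psi(S_l)\le(1+qn^{2/p-1})\,\mathbb E\Psi(S_{l-1})+10Aq/n.$$
There are at most $Q/q$ steps, and $\Psi(0)\le1/n$. Therefore $\mathbb E\psi_t\le e^4(1+10AQ)/n$. There are at most $\lceil n/Q\rceil\le5n/Q$ values of $t$, which proves the claim.

*Step 3: the retained observations.* For $S\succeq0$ we have $\theta\|S\|_{op}\le2\log n+\Psi(S)$. Consequently
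$$\|B_t^{1/2}N_tB_t^{1/2}\|_{op}=\|N_t^{1/2}B_tN_t^{1/2}\|_{op}\le4p(1+\psi_t).$$
Since $N_t\succeq I$ and $N_t\succeq R_t$, both $\|B_t\|_{op}$ and $\|R_t^{1/2}B_tR_t^{1/2}\|_{op}$ are at most $4p(1+\psi_t)$.

Lemma 6.2 therefore applies to the increment $\Gamma_t-\Gamma_{t-1}$ and gives
$$F(\Gamma_t)-F(\Gamma_{t-1})\le C\sum_{i\in I_t}y_i^T(R_t^{p+1}/k)\,y_i.$$
The matrix $R_t^{p+1}/k$ has trace one. By (6.3), the final matrix $\Gamma$ satisfies
$$\mathbb EF(\Gamma)\le2+Cn\big(n^{-1}+10\alpha(Q)\big)\le C.$$
Finally,
$$\sum_tB_t=8p\,\Gamma+\sum_t\frac{\psi_t}{1+\psi_t}B_t$$
has operator norm at most $8pF(\Gamma)+4p\sum_t\psi_t$. With Step 2, this proves the second assertion.

*Step 4: the deleted observations.* Now list all short blocks of the class as $J_1,J_2,\dots$. Put
$$\Delta_l=\sum_{i\in D\cap J_l}y_i,\qquad W_l=\Delta_1+\dots+\Delta_l,\qquad W_0=0.$$
Let $z_l=W_l/\|W_l\|$, with $z_l=0$ if $W_l=0$, and let $W^*=\max_l\|W_l\|$. Expanding $\|W_l\|^2$ gives
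$$W^{*2}\le2W^*\sum_l|z_{l-1}^T\Delta_l|+\sum_l\|\Delta_l\|^2.$$
By Cauchy–Schwarz, it follows that
$$W^*\le2\sqrt{|D|\,U}+\sqrt{U'},\qquad U=\sum_l\sum_{i\in J_l}(z_{l-1}^Ty_i)^2,\qquad U'=\sum_l\|\Delta_l\|^2.$$
The vector $z_{l-1}$ depends only on observations at least $q$ steps before $J_l$. So (6.3) gives $\mathbb EU\le1+10n\alpha(q)\le C$.

Let $m_l=|D\cap J_l|$ and $\Xi_l^2=\sum_{i,j\in J_l,\,i\ne j}(y_i^Ty_j)^2$. Then
$$\|\Delta_l\|^2\le m_l+m_l\Xi_l\le2m_l+q\,\Xi_l^2.$$
By **H3**, $\mathbb E\Xi_l^2\le q|J_l|M\operatorname{tr}\Sigma^2\le q|J_l|Mk/n^2$. Hence $\mathbb EU'\le2\mathbb E|D|+4Mk\le Ck$. A last use of Cauchy–Schwarz gives $\mathbb EW^*\le C\sqrt k$. ∎

### Proof of Theorem 3.2

*Step 1: a deterministic inequality.* We show that any two pairs satisfy
$$\|v-v'\|\le\delta\big(1+2T(v,b)+2T(v',b')\big).\tag{6.8}$$
Write the three terms of $T(v,b)$ as $e/\delta$, $E/\delta^2$ and $K$, and use primes for $(v',b')$. With $z=v-v'$,
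$$\|z\|^2\le(e+e')\|z\|+\frac1n\sum_{i=1}^n(b_i-b_i')z(X_i).$$
Put $a_i=b_iv(X_i)$ and $a_i'=b_i'v'(X_i)$. If both are positive, then all four factors are positive. The arithmetic-geometric mean inequality then gives
$$(b_i-b_i')z(X_i)\le\big(\sqrt{a_i}-\sqrt{a_i'}\big)^2\le2(a_i-1)^2+2(a_i'-1)^2.$$
There are at most $n(E+E')$ other indices. By Cauchy–Schwarz, they contribute at most $\sqrt{E+E'}(\sqrt K+\sqrt{K'})\|z\|$ to the average. Solving the resulting quadratic inequality gives
$$\|z\|\le e+e'+\sqrt{E+E'}\,\big(\sqrt K+\sqrt{K'}+\sqrt2\big).$$
Now (6.8) follows from $\sqrt{xy}\le x/(2\delta)+\delta y/2$.

*Step 2: a pair with small criterion.* Let $u=\sqrt f$, and let $v^*=\int u\Phi\,d\mu$ be its projection on $V$. Define
$$\Omega=\{u>0,\ \|\Phi\|^2\le nu^2\},\qquad y=\frac{\Phi}{\sqrt n\,u}\mathbf 1_\Omega.$$
Then (6.1) holds, and $\int_{\Omega^c}u^2d\mu\le n^{-1}\int\|\Phi\|^2d\mu=k/n$.

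Take $D$ from Lemma 6.3. Put $b_i^*=1/u(X_i)$ if $X_i\in\Omega$ and $i\notin D$, and $b_i^*=0$ otherwise. We bound the three terms of $T(v^*,b^*)$.

The norm in the first term is at most
$$\Big\|\int_{\Omega^c}u\Phi\,d\mu\Big\|+\frac1{\sqrt n}\Big\|\sum_{i=1}^n(y_i-\mathbb Ey_i)\Big\|+\frac1{\sqrt n}\Big\|\sum_{i\in D}y_i\Big\|.$$
Its expectation is at most $C\sqrt{k/n}\le C\delta$, by Bessel's inequality, (6.2) and Lemma 6.3.

For the second term,
$$\mathbb E\,\frac1n\sum_{i=1}^n(b_i^*v^*(X_i)-1)^2\le\|v^*-u\|^2+\frac kn+\frac{\mathbb E|D|}n\le C\delta^2.$$
The third term equals $\|\sum_{i\notin D}y_iy_i^T\|_{op}$. Thus $\mathbb ET(v^*,b^*)\le C$.

*Step 3: conclusion.* Since $T(\hat v,\hat b)\le T(v^*,b^*)+1$, (6.8) gives $\mathbb E\|\hat v-v^*\|\le C\delta$. As $u\ge0$ and $\|u\|=1$,
$$H(\widehat f_n,f)\le2\|\hat v_+-u\|\le2\|\hat v-v^*\|+2\delta.\qquad∎$$

### Proof of Theorem 3.3

#### Proof of the result (3.1)

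*Step 1: the prior.* Let $k$ attain the maximum defining $r_n$, and put $a=10^{-5}\min\{1,s^{-s/2}\}\,r_n$. Let $P=e^{\Delta/\lambda_k}$. This operator has a positive kernel and is a contraction on $L^1(\mu)$, $L^2(\mu)$ and $L^\infty(\mu)$. For $\xi\in\mathbb R^k$ define
$$G_\xi=\frac1{\sqrt k}\sum_{j=1}^k\xi_j\phi_j,\qquad w_\xi=P\big[(G_\xi)_+\big],\qquad f_\xi=\frac{(1+aw_\xi)^2}{\|1+aw_\xi\|^2}.$$
Let $\gamma$ be the standard Gaussian law on $\mathbb R^k$. Let $\pi$ be $\gamma$ conditioned on $\{\|G_\xi\|\le50\}$, an event of probability at least $1-1/2500$. Since $w_\xi\ge0$, we have $\|1+aw_\xi\|\ge1$. Thus, on the support of $\pi$,
$$|\sqrt{f_\xi}|_s\le50a\sup_{\lambda\ge0}\lambda^{s/2}e^{-\lambda/\lambda_k}\le50a(s\lambda_k)^{s/2}\le L.$$

*Step 2: the sample carries little information.* Put
$$\sigma=P\Big[\Big(\frac1k\sum_{j=1}^k\phi_j^2\Big)^{1/2}\Big],\qquad\zeta=w_\xi/\sigma.$$
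Then $\sigma>0$ and $\|\sigma\|\le1$. Minkowski's inequality gives $\mathbb E_\gamma\zeta(x)^4\le3$ for every $x$, and hence $\mathbb E_\gamma(1+\zeta(x))^4\le29$.

Let $U=(1+aw_\xi)^2$ and $\bar U=(1+a\sigma)^2$. Their integrals satisfy $Z\ge1$ and $\bar Z\le4$. With $\bar f=\bar U/\bar Z$,
$$\chi^2(f_\xi\|\bar f)=\frac{\bar Z}{Z^2}\min_{t\in\mathbb R}\int\frac{(U-t\bar U)^2}{\bar U}\,d\mu\le4\int\frac{(U-\bar U)^2}{\bar U}\,d\mu.$$
Since $|U-\bar U|\le2a\sigma(1+a\sigma)(1+\zeta)^2$, we obtain $\mathbb E_\gamma\chi^2(f_\xi\|\bar f)\le464a^2$.

Draw $\xi$ from $\pi$, and then an independent sample $X=(X_1,\dots,X_n)$ from $f_\xi$. The mutual information satisfies
$$I(\xi;X)\le n\,\mathbb E_\pi\mathrm{KL}(f_\xi\|\bar f)\le465na^2\le10^{-7}k.$$
Hence the posterior $\pi_X$ satisfies
$$\mathbb E\,\mathrm{KL}(\pi_X\|\gamma)=I(\xi;X)+\mathrm{KL}(\pi\|\gamma)\le10^{-7}k+\frac1{2499}\le\frac k{392}.\tag{6.9}$$

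*Step 3: the posterior remains spread out.* Write $w^\circ=w-\int w\,d\mu$. For $v\in L^2(\mu)$ put $\ell_v(\xi)=\|w_\xi^\circ-v\|$. We have $w_\xi^\circ-w_{-\xi}^\circ=PG_\xi$ and $\|PG_\xi\|\ge e^{-1}\|G_\xi\|$. By the symmetry of $\gamma$,
$$\mathbb E_\gamma\ell_v\ge\frac1{2e}\mathbb E_\gamma\|G_\xi\|\ge\frac{\sqrt{2/\pi}}{2e}>\frac17.\tag{6.10}$$

The function $\ell_v$ is $k^{-1/2}$-Lipschitz. Gaussian concentration gives $\log\mathbb E_\gamma e^{-t(\ell_v-\mathbb E_\gamma\ell_v)}\le t^2/(2k)$ for all $t$. By the variational formula for relative entropy,
$$\int\ell_v\,d\pi_X\ge\frac17-\sqrt{2\,\mathrm{KL}(\pi_X\|\gamma)/k}\qquad\text{for every }v.$$
With (6.9) and Jensen's inequality, every statistic $v(X)$ therefore satisfies
$$\mathbb E\,\ell_{v(X)}(\xi)\ge1/14.\tag{6.11}$$

Take $v(X)=(\widetilde f^{1/2})^\circ/a$. On the support of $\pi$,
$$\|(\sqrt{f_\xi})^\circ-aw_\xi^\circ\|\le a^2\|w_\xi\|^2\le2500a^2.$$
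We conclude that $\mathbb EH(\widetilde f,f_\xi)\ge a/14-2500a^2\ge a/25$. ∎

#### Proof of the result (3.2)

Increase $k$ to the last index of its eigenspace. It still attains the maximum defining $r_n$. By transitivity, the sum of the squared eigenfunctions over each eigenspace is constant. So at every $x$, the Gaussian variable $G_\xi(x)$ has variance $1$, and $PG_\xi(x)$ has variance at least $e^{-2}$.

Now take $w_\xi=P[\min\{(G_\xi)_+,10\}]$ and $\ell_v(\xi)=\|w_\xi^\circ-v\|_1$ for $v\in L^1(\mu)$. Steps 1 and 2 are unchanged, and $\ell_v$ is still $k^{-1/2}$-Lipschitz. Also
$$\mathbb E_\gamma\|w_\xi^\circ-w_{-\xi}^\circ\|_1\ge e^{-1}\sqrt{2/\pi}-2\,\mathbb E_\gamma(|\xi_1|-10)_+>2/7.$$
Thus $\mathbb E_\gamma\ell_v>1/7$ as in (6.10), and (6.11) holds again.

Since $0\le w_\xi\le10$, we have $1/2\le f_\xi\le2$ and $|f_\xi-1-2aw_\xi^\circ|\le500a^2$. Taking $v(X)=(\widetilde f-1)/(2a)$ gives
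$$\mathbb E\|\widetilde f-f_\xi\|_1\ge a/7-500a^2\ge a/25.\qquad∎$$

### Proof of Theorem 3.1

The lower bound is (3.1). The upper bound is trivial if $r_n=1$. Otherwise put $k=\lfloor nr_n^2\rfloor+1\le n$. Since $\sqrt{k/n}>r_n$, the definition of $r_n$ forces $L\lambda_k^{-s/2}\le r_n$. Hence $u=\sqrt f$ is within $r_n$ of $V=\operatorname{span}(\phi_0,\dots,\phi_{k-1})$.

If $k=1$, the constant estimator satisfies
$$H^2(1,f)=2\Big(1-\int u\,d\mu\Big)\le2\Big(1-\Big(\int u\,d\mu\Big)^2\Big)\le2r_n^2.$$
If $k\ge2$, then $k\le2nr_n^2$, and we apply Theorem 3.2 with $\delta=\sqrt{k/n}$. ∎

### Proof of Proposition 3.4

Choose smooth $u_0,u_1\ge0$ of norm one with disjoint supports, and put $L=|u_0|_s+|u_1|_s$. For $0\le p\le1$, the density $f_p=(1-p)u_0^2+pu_1^2$ belongs to $\mathcal F(s,L)$.

Set $m=\lceil n^{1/(1+\nu)}\rceil$, $w=m^{-\nu}/4$ and $p=\sqrt w$. The first process is i.i.d. with density $f_p$.

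For the second, take independent Bernoulli variables $\epsilon_t$ of parameter $w/m$, independent of the first process. Whenever $\max_{t-m<j\le t}\epsilon_j=1$, replace the observation at time $t$ by a fresh draw from $u_1^2$. Each time is replaced with probability $w'\in[w/2,w]$. The new process is stationary with marginal $f_{p'}$, where $p'=p+w'(1-p)$. Since $p^2/4\le p'-p\le p$,
$$H(f_p,f_{p'})\ge\sqrt{p'}-\sqrt p\ge p^{3/2}/10.$$

We check the assumptions for the second process. For $j\ge m$ we have $\alpha(j)=0$. With probability at least $1-w$, the variables $\epsilon_{1-m},\dots,\epsilon_0$ all vanish, and then $(X_t)_{t\ge1}$ coincides with a sequence independent of the past. Hence $\alpha(j)\le2w\le j^{-\nu}$ for $j<m$. Next, $u_1^2\le f_p/p$ and $f_{p'}\ge\frac34f_p$, so
$$f_{0,j}\le(1+2w/p+w/p^2)\,f_p\otimes f_p\le3f_p\otimes f_p\le6f_{p'}\otimes f_{p'}.$$

The two samples of size $n$ differ with probability at most $(n+m)w/m\le1/2$. By Le Cam's two-point bound,
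$$\mathcal R_n\ge H(f_p,f_{p'})/4\ge c\,n^{-3\nu/(4+4\nu)}.\qquad∎$$

### Proof of Corollary 4.1

It suffices to show that $\lambda_k\asymp h_k^{-2}$ with constants depending on $d$. This estimate goes back to Gromov, and we recall the argument.

For $h<h_k$ there are $k+1$ disjoint balls of radius $h/2$. Each has first Dirichlet eigenvalue at most $C_dh^{-2}$ (Cheng (1975)). Hence $\lambda_k\le C_dh_k^{-2}$.

Conversely, take a maximal $h_k$-separated subset of the $k$ centers of an optimal cover. The balls of radius $3h_k$ about these points cover $\mathcal M$, with overlap at most $C_d$ by Bishop–Gromov. Some nonzero $v\in\operatorname{span}(\phi_0,\dots,\phi_k)$ has mean zero on each of them. The Poincaré inequality on balls (Buser (1982)) gives $\|v\|^2\le C_dh_k^2\|\nabla v\|^2\le C_dh_k^2\lambda_k\|v\|^2$. ∎

### Proof of Corollary 4.2

When $\mathrm{Ric}\ge g$, the heat trace $\sum_je^{-t\lambda_j}$ is at most that of $\mathbb S_d$ for all $t>0$ (Bérard and Gallot (1983)). The eigenvalues of $\mathbb S_d$ are $l(l+d-1)/(d-1)\ge l$, with multiplicities between $\binom{d+1}l$ and $\binom{d+l}l$. Taking $t=\log(d+2)$ gives
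$$\mathcal N(\Lambda)\le e^{t\Lambda}(1-e^{-t})^{-d-1}\le e\,(d+2)^\Lambda.$$
On $\mathbb S_d$, fix $\Lambda>1$ and put $l=\lceil\Lambda\rceil-1$. For large $d$ we have $\mathcal N(\Lambda)\ge\binom{d+1}l$. Both assertions now follow from (4.1). ∎

### Proof of Proposition 4.3

(a) Let $J(r)$ be the polar volume element along a geodesic from $x$. Put $S(r)=\sin(\sqrt\kappa r)/\sqrt\kappa$, with $S(r)=r$ if $\kappa=0$. By Günther's comparison theorem (see Chavel (2006)), $J/S^{d-1}$ is nondecreasing on $(0,h^*)$. On this interval $S(r/2)\le S(r)/\sqrt2$, so $J(r/2)\le2^{-(d-1)/2}J(r)$. Integration gives
$$\mu(B(x,h^*/2))\le2^{-(d+1)/2}\mu(B(x,h^*))\le2^{-(d+1)/2}.$$
The estimator vanishes outside $n$ such balls, which proves (a).

(b) On $\mathbb S_d$ we have $\lambda_1\le2$. Apply (3.2) with $n=1$ and $\widetilde f=1$. This gives $f\in\mathcal F(s,L)$ with $1/2\le f\le2$ and $\int(f-1)_+d\mu\ge\beta$, where $\beta>0$ depends only on $(s,L)$. Put $\eta=\beta/4$ and assume $d\ge\eta^{-2}$.

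Let $K_0$ be the restriction of $K$ to pairs whose angle has cosine in $[-\eta,\eta]$. Let $\widetilde f$ and $\widetilde f_0$ be the estimators built from $K$ and $K_0$. By the spherical cap bound, they agree outside a set of measure at most $2ne^{-d\eta^2/2}$.

The normalized Gegenbauer polynomials satisfy Laplace's formula $P_l(t)=\mathbb E(t+i\sqrt{1-t^2}\,\omega)^l$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^d$. Hence $|P_l(t)|\le\sqrt{t^2+1/d}$ for $l\ge1$. By the Funk–Hecke formula, the integral operator $K_0$ has norm at most $\sqrt2\,\eta$ on mean-zero functions. Also $K_01\le1$ and $\|f-1\|\le1$. Jensen's inequality now gives
$$\mathbb EH(\widetilde f,f)\ge\mathbb E\int(f-\widetilde f)_+d\mu\ge\int(f-K_0f)_+d\mu-4ne^{-d\eta^2/2}\ge\beta-\sqrt2\,\eta-4ne^{-d\eta^2/2}.$$
The right side is at least $\beta/4$ when $n\le(\beta/16)e^{d\eta^2/2}$. ∎
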